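# Beyond Stationary Points: When and How Fast Lookahead Escapes Saddles

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead is known to approach stationary points when its horizon is limited in terms of the negative curvature of the loss. We ask whether it reaches local minima, given exact gradients and a random initial point. For a fixed horizon, we find the exact condition under which strict saddles are avoided on every loss. With slow step $1/2$ and small fast steps, the critical horizon is $\pi/\sqrt{L^+L^-}$, where $L^+$ and $L^-$ bound the positive and negative curvature. We then show that long horizons give Lookahead an ability that gradient descent lacks. On losses with nondegenerate stationary points, it finds a local minimum in polynomially many steps without any injected noise. On an explicit loss in dimension $d$ it takes $\mathcal O(d^3)$ steps, while gradient descent takes $2^{\Omega(d)}$.

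## 1. Introduction

Lookahead (Zhang et al., 2019) runs $\tau$ gradient steps of size $\gamma$ and keeps a fraction $\alpha$ of the resulting displacement. Hu et al. (2023) analyzed it under separate curvature bounds $L^+$ and $L^-$. They proved convergence of the gradient norm when the horizon $s=\gamma\tau$ satisfies
$$\gamma L^++(1-\alpha)L^-s\le 1. \tag{1}$$
A small gradient, however, does not distinguish a minimum from a saddle.

For gradient descent this distinction is well understood. A random initial point almost surely avoids strict saddles (Lee et al., 2019), but passing them can take exponential time (Du et al., 2017). The standard remedy is to inject noise. In this paper, we ask how the step back of Lookahead changes these two facts, and we find that it changes both.

First, the step back can destroy saddle avoidance, and we determine exactly which triples $(\alpha,\gamma,\tau)$ allow this. Unlike the horizon limit in (1), the threshold involves the positive curvature even for infinitesimal steps. When $L^+\gg L^-$ and $\alpha=1/2$, it lies far below the horizon that (1) permits.

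Second, the step back can replace injected noise, which is our main result. While gradient descent waits at one saddle, it contracts the directions needed to leave the next, and so it loses the randomness of its initial point. A Lookahead round that ends near a stationary point shrinks this randomness only by the factor $1-\alpha$, however long the round lasts. This yields a polynomial bound for reaching a local minimum. We also prove that long horizons are necessary for such a bound.

## 2. Related Works

**Lookahead.** Wang et al. (2020) and Hu et al. (2023) give first-order guarantees on nonconvex losses. Later work treats convex generalization (Li & Lei, 2025) and high-dimensional dynamics (Agarwala, 2026). We know of no earlier result on saddle avoidance or escape time for Lookahead. On convex quadratics, Lemma 5.9 of Hu et al. (2023) implies that a standard Gaussian initialization retains covariance at least $(1-\alpha)^{2t}I$ after $t$ rounds. Our Lemma 5.6 uses a nonconvex version of this effect.

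**Saddle avoidance.** Lee et al. (2019) derive avoidance from nonsingularity of the Jacobian. Recent extensions cover varying step sizes (Muşat & Boumal, 2026) and Schedule-Free methods with a one-time perturbation (Chae & Kim, 2026). These avoidance results give no time bound.

**Escape time.** Ge et al. (2015) and Jin et al. (2017) obtain polynomial bounds by adding noise. Without noise, Murray et al. (2019) treat normalized gradient flow in continuous time, and Dixit et al. (2023) bound exit times under a condition on the entry point. To our knowledge, Theorem 5.7 is the first global polynomial bound on this class of losses for a standard gradient method that uses neither perturbations nor a negative curvature search. Lemma 5.5 adapts the two-trajectory argument of Jin et al. (2017). Section 6 uses the mechanism of Du et al. (2017).

**Matrix products.** Products of positive definite matrices can have negative eigenvalues (Ballantine, 1968). Lemma 4.1 quantifies this by encoding stretch and angle as a complex number, as in the scaled relative graphs of Ryu et al. (2022).

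## 3. Preliminary

We minimize $F\in C^2(\mathbb R^d)$, which attains its minimum $F^*$. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue.

**Assumption 3.1** (Upper and lower smoothness)**.** There are $L^+,L^->0$ with $-L^-I\preccurlyeq\nabla^2F(x)\preccurlyeq L^+I$ for all $x$. We write $L=\max(L^+,L^-)$.

**Algorithm 1** Lookahead with exact gradients

> **Input:** $z_0$, fast step $\gamma>0$, slow step $\alpha\in(0,1)$.
> **for** $t=0,1,\dots$ **do**
> &emsp; $x_{t,0}=z_t$
> &emsp; $x_{t,l+1}=x_{t,l}-\gamma\nabla F(x_{t,l})$ for $0\le l<\tau_t$
> &emsp; $y_t=x_{t,\tau_t}$
> &emsp; $z_{t+1}=(1-\alpha)z_t+\alpha y_t$

Round $t$ has horizon $\gamma\tau_t$. Setting $\alpha=1$ gives gradient descent. All proofs are in the appendices.

## 4. Fixed Horizon: The Exact Threshold

Let $\tau_t=\tau\ge1$, $\gamma\le1/L^+$ and $d\ge2$. Define
$$a=1-\gamma L^+,\qquad b=1+\gamma L^-,\qquad \kappa=\frac{1-\alpha}{\alpha},\qquad \omega=\kappa^{1/\tau}e^{i\pi/\tau},$$
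and let $\mathbb D\subset\mathbb C$ be the closed disc with diameter $[a,b]$.

Hessians at different points need not commute, so the inner loop can turn a small displacement through an angle $\pi$. The step back can then cancel it.

**Lemma 4.1.** *There exist symmetric $d\times d$ matrices $A_0,\dots,A_{\tau-1}$ with spectra in $[a,b]$ such that $(1-\alpha)I+\alpha A_{\tau-1}\cdots A_0$ is singular if and only if $\omega\in\mathbb D$.*

This cancellation is the only obstacle to saddle avoidance, and it can always be realized by a loss.

**Theorem 4.2.**

*(a) If $\omega\notin\mathbb D$, then for every $F$ satisfying Assumption 3.1, the set of $z_0$ from which $z_t$ converges to a strict saddle has measure zero.*

*(b) If $\omega\in\mathbb D$, then for every bounded set $U$ there is a coercive $C^\infty$ loss satisfying Assumption 3.1 on which $z_t$ converges to a nondegenerate strict saddle from every $z_0\in U$.*

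**Corollary 4.3.** *Fix $s>0$ and let $\gamma=s/\tau$. For all large $\tau$, case (a) holds if*
$$(sL^++\ln\kappa)(sL^--\ln\kappa)<\pi^2,$$
*and case (b) holds under the reverse strict inequality. For $\alpha=1/2$ the critical horizon is $\pi/\sqrt{L^+L^-}$.*

For $\alpha=1/2$ and small $\gamma$, condition (1) permits any $s<2/L^-$. It therefore permits trapping once $L^+>\pi^2L^-/4$. Short inner loops are also affected. The choice $\tau=5$, $\alpha=0.8$, $\gamma L^+=0.95$ falls under (b) for every $L^->0$, and it satisfies (1) when $\gamma L^-\le0.05$.

The loss in (b) is fitted to $(\alpha,\gamma,\tau)$. The theorem marks the limit of what can be guaranteed, and does not say that trapping is typical.

## 5. Long Horizon: Polynomial Escape without Noise

A time bound requires quantitative assumptions. The second one below is the strong Morse property of Mei et al. (2018).

**Assumption 5.1** (Lipschitz Hessian)**.** $\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|$ for all $x,y$.

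**Assumption 5.2** (Nondegeneracy)**.** If $\|\nabla F(x)\|\le\epsilon$, then every eigenvalue of $\nabla^2F(x)$ has absolute value at least $\delta$.

Throughout this section, Assumptions 3.1, 5.1 and 5.2 hold and $\gamma\le1/L$. We take $z_0\sim\mathcal N(\bar z,\nu^2I)$, fix $p\in(0,1)$, and choose $\Delta>0$ with $\Pr[F(z_0)>F^*+\Delta]\le p$. After decreasing $\delta$ and $\epsilon$ if necessary, we have
$$\delta\le L^-,\qquad \epsilon\le\frac{\delta^2}{16\rho},\qquad R:=\frac{L^-\Delta}{\epsilon^2}\ge1 .$$
Let the sublevel set $\mathcal K=\{F\le F^*+2\Delta\}$ have diameter at most $D$ and contain at most $N\ge2$ strict saddles. By Lemma A.1, it contains at most $(1+D\rho/\delta)^d$ of them.

The next three lemmas concern a gradient descent trajectory $x_0,x_1,\dots$ with gradients $g_l=\nabla F(x_l)$. We call an index $l$ *steep* if $\|g_l\|>\epsilon$. For a tolerance $0<\eta\le\epsilon/2$, put
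$$q=\frac{\epsilon^2}{8L^-}=\frac{\Delta}{8R},\qquad K=\Big\lceil\frac{2}{\gamma\delta}\ln\frac{2\epsilon}{\eta}\Big\rceil .$$

We first use lower smoothness to show that the gradient can grow only if the loss falls.

**Lemma 5.3.** *If $\|g_j\|\le\epsilon/2$ and $l>j$ is steep, then $F(x_l)\le F(x_j)-q$.*

Nondegeneracy then makes an exponentially small tolerance affordable.

**Lemma 5.4.** *For every $n$, at most $3K+4K\,(F(x_0)-F(x_n))/q$ indices $l\le n$ have $\|g_l\|>\eta$.*

For a strict saddle $c$, let $E_c$ be the set of $x_0$ with $\|x_0-c\|\le2\epsilon/\delta$ whose trajectory reaches $\|g_n\|\le\eta$ before any steep index. This set is thin.

**Lemma 5.5.** *Let $e$ be an eigenvector of $\nabla^2F(c)$ with negative eigenvalue. Every line parallel to $e$ meets $\{x:\operatorname{dist}(x,E_c)\le2\eta/\delta\}$ in a set of diameter at most $14\eta/\delta$.*

The step back enters in the following lemma. Given the list of saddles visited, $z_t$ is a translate of $(1-\alpha)^tz_0$ up to a tiny error. The lengths of the rounds play no role.

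**Lemma 5.6.** *For every $T$ there is a set $\mathcal B$ with*
$$\Pr[z_0\in\mathcal B]\le\frac{12\eta}{\delta\nu}\Big(\frac{N}{1-\alpha}\Big)^T$$
*such that the following holds for all $z_0\notin\mathcal B$ and all choices of round lengths. If $1\le t\le T$ and each $y_j$ with $j<t$ is within $2\eta/\delta$ of a strict saddle $c_j\in\mathcal K$, then $z_t\notin E_{c_{t-1}}$.*

### 5.1. Stepping Back at Convergence

Together these lemmas give the main result. Apart from its initial point, the algorithm is deterministic.

**Theorem 5.7.** *Let $0<1-\alpha\le\epsilon/(8LD)$ and*
$$T=\lfloor16R\rfloor+2,\qquad \eta=\min\Big\{\frac{\epsilon\delta}{16L},\ \frac{p\delta\nu}{12}\Big(\frac{1-\alpha}{N}\Big)^T\Big\}.$$
*In Algorithm 1, let $\tau_t$ be the first $l\ge0$ with $\|\nabla F(x_{t,l})\|\le\eta$. With probability at least $1-2p$, the point $z_T$ is within $\epsilon/(4L)$ of a local minimizer, and*
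$$\sum_{t<T}\tau_t\le6KT=\mathcal O\Big(\frac{R^2}{\gamma\delta}\ln\frac{N}{1-\alpha}+\frac{R}{\gamma\delta}\ln\Big(\frac L\delta+\frac{\epsilon}{p\delta\nu}\Big)\Big).$$

The number of rounds is governed by the negative curvature. The positive curvature limits $\gamma$ and $1-\alpha$, but it affects the bound on the total horizon $\gamma\sum_t\tau_t$ only logarithmically.

### 5.2. Horizons Chosen in Advance

The stopping test can be replaced by a schedule drawn before training.

**Corollary 5.8.** *Keep the parameters of Theorem 5.7, but draw the $\tau_t$ independently and uniformly from $\{1,\dots,\bar\tau\}$, where $\bar\tau=\lceil5KT^2/p\rceil$. With probability at least $1-3p$, the point $z_T$ is within $\epsilon/(4L)$ of a local minimizer.*

The value $\bar\tau$ grows only logarithmically in $1/(1-\alpha)$. Hence, for $\gamma\le1/(2L)$, a polynomially small $1-\alpha$ makes every round satisfy (1).

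These results are consistent with Theorem 4.2(b). There the loss is chosen after the horizon, and the first round ends away from all stationary points.

## 6. Short Horizons Are Exponentially Slow

Fix an even smooth function $\chi$ with $\chi=1$ on $[0,\frac12]$, $\chi'<0$ on $(\frac12,1)$ and $\chi=0$ on $[1,\infty)$. Define $W$ and $V$ by $W(0)=V(0)=0$ and
$$W'(v)=v\,(1-2\chi(v/4)),\qquad V'(v)=2v\chi(v).$$
We consider the loss
$$F(u)=\sum_{i=1}^dW(u_i)+\sum_{i=2}^d\chi(u_{i-1}/2)\,V(u_i). \tag{2}$$
Each coordinate is pulled toward zero until the preceding one has escaped.

**Lemma 6.1.** *The loss (2) satisfies Assumptions 3.1, 5.1 and 5.2 with constants independent of $d$, and it has at most $5^d$ stationary points. If $\|\nabla F(u)\|<1$ and $|u_d|\le\frac12$, then $\lambda_{\min}(\nabla^2F(u))\le-1$.*

**Theorem 6.2.** *Run Algorithm 1 on (2) with $\|z_0\|_\infty\le\frac14$, $\gamma\le1$, $\alpha\in(0,1]$ and all horizons at most $s$. Reaching a point with $\|\nabla F\|<1$ and $\nabla^2F\succ-I$ takes at least*
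$$\frac{1}{8\gamma}\,2^{\alpha d/(1+s)}$$
*gradient steps.*

**Corollary 6.3.** *Let $z_0\sim\mathcal N(0,\nu^2I)$ with $\nu^{-2}=32\ln(200d)$, and let $\gamma=1/L$. With probability at least $0.98$, Lookahead as in Theorem 5.7, with $1-\alpha=\Theta(d^{-1/2})$, reaches such a point of (2) in $\mathcal O(d^3)$ steps, while gradient descent from the same $z_0$ needs at least $2^{d/2}/8$ steps.*

For $\alpha\ge\frac12$, Theorem 6.2 also shows that any polynomial bound on (2) requires horizons of order at least $d/\ln d$.

## 7. Conclusion

We determined exactly when Lookahead with a fixed horizon is guaranteed to avoid strict saddles, and the answer depends on both curvatures. With long horizons, a small step back preserves enough of the initial randomness to turn an exponential escape time into a polynomial one. The polynomial bound assumes exact arithmetic and nondegenerate stationary points. Perturbed gradient descent needs no nondegeneracy, and we do not claim a better rate than it. Manifolds of saddles remain open.

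## A. Basic lemmas

**Lemma A.1.** *In the setting of Section 5:*

*(i) If $\|\nabla F(y)\|\le\epsilon$, some stationary point lies within $2\|\nabla F(y)\|/\delta$ of $y$.*

*(ii) If $c$ is stationary and $\|x-c\|\le\delta/\rho$, then $\|x-c\|\le2\|\nabla F(x)\|/\delta$.*

*(iii) $\mathcal K$ contains at most $(1+D\rho/\delta)^d$ stationary points.*

*Proof.* For (i), let $r=2\|\nabla F(y)\|/\delta$. On the ball of radius $r$ about $y$, the map $x\mapsto x-\nabla^2F(y)^{-1}\nabla F(x)$ has Lipschitz constant at most $\rho r/\delta\le1/8$. It moves $y$ by at most $r/2$. It is therefore a contraction of the ball, and its fixed point is stationary.

For stationary $c$, Taylor's formula gives $\|\nabla F(x)\|\ge\delta\|x-c\|-\frac\rho2\|x-c\|^2$. This proves (ii). It also shows that stationary points are at least $2\delta/\rho$ apart, so (iii) follows by comparing volumes. □

We use two published results.

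**Lemma A.2** (Lee et al., 2019)**.** *Let $\Lambda:\mathbb R^d\to\mathbb R^d$ be $C^1$ with everywhere nonsingular Jacobian. The set of points whose orbit converges to a fixed point at which the Jacobian has an eigenvalue of modulus greater than one has measure zero.*

**Lemma A.3** (Wells, 1973; Le Gruyer, 2009)**.** *Let $E\subset\mathbb R^d$ be closed and $h>0$. Maps $f:E\to\mathbb R$ and $g:E\to\mathbb R^d$ are the values and gradients on $E$ of a function on $\mathbb R^d$ with $h$-Lipschitz gradient if and only if, for all $x,y\in E$,*
$$f(y)\le f(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac h4\|y-x\|^2-\tfrac1{4h}\|g(y)-g(x)\|^2. \tag{3}$$

## B. Fixed horizon

*Proof of Lemma 4.1.* Let $m=(a+b)/2$ and note that $a\ge0$. For $r>0$,
$$re^{i\theta}\in\mathbb D\iff r+ab/r\le(a+b)\cos\theta. \tag{4}$$

Suppose the matrix is singular. Then there are nonzero vectors with $v_{l+1}=A_lv_l$ and $v_\tau=-\kappa v_0$. Let $r_l=\|v_{l+1}\|/\|v_l\|$, and let $\theta_l\in[0,\pi]$ be the angle between $v_l$ and $v_{l+1}$. We have
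$$|r_le^{i\theta_l}-m|=\frac{\|(A_l-mI)v_l\|}{\|v_l\|}\le\frac{b-a}{2}.$$
Thus $(r_l,\theta_l)$ satisfies (4), which forces $\theta_l<\pi/2$.

The geometric mean of the $r_l$ is $\kappa^{1/\tau}$. The mean $\bar\theta$ of the $\theta_l$ is at least $\pi/\tau$, by the triangle inequality for angles. Averaging (4), with the AM–GM inequality on the left and concavity of cosine on the right, gives
$$\kappa^{1/\tau}+ab\,\kappa^{-1/\tau}\le(a+b)\cos\bar\theta\le(a+b)\cos(\pi/\tau).$$
Hence $\omega\in\mathbb D$.

Conversely, let $\omega\in\mathbb D$. On $\mathbb R^2=\mathbb C$ define
$$A_lv=mv+(\omega-m)(\omega/\bar\omega)^l\,\bar v.$$
This real linear map is symmetric, with eigenvalues $m\pm|\omega-m|\in[a,b]$. It sends $\omega^l$ to $\omega^{l+1}$, so the product sends $1$ to $\omega^\tau=-\kappa$. For $d>2$, extend by the identity. □

*Proof of Theorem 4.2(a).* The map $z_t\mapsto z_{t+1}$ is $C^1$. Its Jacobian has the form in Lemma 4.1 with $A_l=I-\gamma\nabla^2F(x_{t,l})$, so it is nonsingular. A strict saddle with Hessian eigenvalue $\lambda<0$ is a fixed point at which the Jacobian has the eigenvalue $1-\alpha+\alpha(1-\gamma\lambda)^\tau>1$. Lemma A.2 applies. □

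*Proof of Theorem 4.2(b).* We work in $\mathbb R^2$. For $d>2$, add $\frac{L^+}2u_i^2$ for each further coordinate $u_i$. Those coordinates converge to zero.

Take the matrices of Lemma 4.1 and put $M=(1-\alpha)I+\alpha A_{\tau-1}\cdots A_0$. After conjugating all $A_l$ by one rotation, the range of $M$ lies in the first axis.

*Base loss.* Choose a smooth coercive $w$ with $-L^-/2\le w''\le L^+/2$ and $w(v)=-L^-v^2/4$ on $[-1,1]$. For $0<\lambda<L^+/2$ let
$$F_0(u)=\tfrac\lambda2u_1^2+w(u_2),\qquad \vartheta=1-\gamma\lambda,\qquad \mu=1-\alpha+\alpha\vartheta^\tau .$$
Started from $(1,0)$, the first round on $F_0$ evaluates gradients at $p_j=(\vartheta^j,0)$ for $0\le j<\tau$. All later rounds stay in the compact set
$$Z=\{(\mu^t\vartheta^l,0):t\ge1,\ 0\le l\le\tau\}\cup\{0\}.$$
Each equation $\mu^t\vartheta^l=\vartheta^j$ with $t\ge1$ is a nontrivial polynomial equation in $\vartheta$, because $\mu^t$ is not a monomial. We can therefore choose $\lambda$ so that no $p_j$ lies in $Z$. Then choose $r_0\le1$ so that the discs of radius $3r_0$ about the $p_j$ are disjoint and miss $Z$.

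*Changing the Hessians.* For small $r_1\le r_0/2$, prescribe values and gradients on the following pieces. Outside the open discs of radius $r_0$ about the $p_j$, use those of $F_0$. On the closed disc of radius $r_1$ about $p_j$, use those of the quadratic $Q_j$ that matches $F_0$ to first order at $p_j$ and has Hessian $(I-A_j)/\gamma$.

Subtract $\frac{L^+-L^-}{4}\|x\|^2$ from these data and set $h=(L^++L^-)/2$. Within each piece, (3) holds by the necessity part of Lemma A.3.

The shifted $F_0$ has an $h_0$-Lipschitz gradient for some $0<h_0<h$. It therefore satisfies (3) with slack at least $\frac{h-h_0}4\|y-x\|^2$. Our data differ from it by $\mathcal O(r_1^2)$ in value and $\mathcal O(r_1)$ in gradient, which changes (3) by $\mathcal O(r_1\|y-x\|+r_1^2)$. Points in different pieces are at least $r_0/2$ apart, so (3) holds for all pairs once $r_1$ is small.

Extend the data by Lemma A.3 and add the quadratic back. Then convolve with a smooth radial probability density supported in radius $r_1/2$. The result $F$ is smooth, coercive and satisfies Assumption 3.1. Convolution preserves affine gradients. Hence $\nabla F=\nabla Q_j$ near $p_j$, and $\nabla F=\nabla F_0$ near every point of the first axis within $r_0$ of $Z$. In particular, the origin is a nondegenerate strict saddle.

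*Dynamics.* For small $v$, the initial point $z_0=p_0+v$ gives
$$z_1=\mu p_0+Mv=(1+\xi)\mu p_0\quad\text{with }|\xi|\le r_0 .$$
All later iterates equal $(1+\xi)(\mu^t\vartheta^l,0)$, so they converge to the origin.

Finally, replace $F$ by $n^2F(p_0+x/n)$. This preserves the curvature bounds and rescales the dynamics. For large $n$, the trapped neighborhood contains $U$. □

*Proof of Corollary 4.3.* The set $\tau(\mathbb D-1)$ is the disc with diameter $[-sL^+,sL^-]$, and $\tau(\omega-1)\to\ln\kappa+i\pi$. The two strict inequalities say that this limit is respectively outside or inside the disc. □

## C. Long horizon

We use $\gamma\delta\le1$ and the descent inequality $F(x_{l+1})\le F(x_l)-\frac\gamma2\|g_l\|^2$. We also have $g_{l+1}=A_lg_l$, where
$$A_l=I-\gamma\int_0^1\nabla^2F(x_l-\theta\gamma g_l)\,d\theta$$
is symmetric with spectrum in $[0,1+\gamma L^-]\subset[0,2]$.

*Proof of Lemma 5.3.* For every $k$,
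$$\|g_{k+1}\|^2-\|g_k\|^2\le3\gamma L^-\|g_k\|^2\le6L^-\big(F(x_k)-F(x_{k+1})\big).$$
Summing over $j\le k<l$ gives $\frac34\epsilon^2\le6L^-(F(x_j)-F(x_l))$. □

*Proof of Lemma 5.4.* We first prove a discrete form of the standard exponential decay estimate of Morse theory:
$$\text{if }m\ge K\text{ and no index in }[m-K,m+K]\text{ is steep, then }\|g_m\|\le\eta. \tag{5}$$
Let $|l-m|<K$ and write $A=A_{l-1}$. Assumption 5.1 gives
$$\|A_l-A\|\le\gamma^2\rho\epsilon\le\gamma^2\delta^2/16 .$$
By Assumption 5.2, each eigenvalue $\lambda$ of $A$ satisfies $|1-\lambda|\ge\gamma(\delta-\rho\gamma\epsilon)\ge\frac{15}{16}\gamma\delta$. Since also $1+\lambda\ge\frac32\lambda\ge0$,
$$\|Ag_l\|^2-2\|g_l\|^2+\|g_{l-1}\|^2=\|(I-A^2)g_{l-1}\|^2\ge\big(\tfrac{45}{32}\gamma\delta\big)^2\|g_l\|^2 .$$
Replacing $\|Ag_l\|^2$ by $\|g_{l+1}\|^2$ costs at most $4\|A_l-A\|\|g_l\|^2$. Therefore
$$\|g_{l+1}\|^2+\|g_{l-1}\|^2\ge(2+1.7\gamma^2\delta^2)\|g_l\|^2\ge2\cosh(\gamma\delta)\|g_l\|^2 .$$
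Now consider
$$v_l=\|g_l\|^2-\epsilon^2\,\frac{\cosh(\gamma\delta(l-m))}{\cosh(\gamma\delta K)}.$$
It satisfies $v_{l+1}+v_{l-1}\ge2\cosh(\gamma\delta)v_l$, so it has no positive interior maximum. It is nonpositive at $l=m\pm K$. Hence $\|g_m\|^2\le2\epsilon^2e^{-\gamma\delta K}\le\eta^2$, which is (5).

Next, if $l\ge K$ is steep, then $F(x_{l-K})-F(x_l)\ge q$. When some $j\in[l-K,l)$ has $\|g_j\|\le\epsilon/2$, this follows from Lemma 5.3. Otherwise the decrease is at least $\gamma K\epsilon^2/8\ge q$, because $\gamma K\ge1/\delta\ge1/L^-$.

Let $S$ be a maximal set of steep indices in $[K,n]$ with pairwise distances at least $K$. By the last paragraph, $|S|\le(F(x_0)-F(x_n))/q$. By maximality, (5) applies to every $m\in[2K,n-K]$ at distance at least $2K$ from $S$. At most $3K+4K|S|$ indices remain. □

*Proof of Lemma 5.5.* Let $B$ be the closed ball of radius $2\epsilon/\delta$ about $c$. Let $x_0\in E_c$ reach the tolerance at index $n$, before any steep index.

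If $l<n$ and $x_l\in B$, then $\|x_{l+1}-c\|\le3\epsilon/\delta\le\delta/\rho$, so $x_{l+1}\in B$ by Lemma A.1(ii). Thus $x_0,\dots,x_n\in B$, and the same lemma gives $\|x_n-c\|\le2\eta/\delta$.

Let $P_-$ and $P_+$ project onto the negative and positive eigenspaces of $H=\nabla^2F(c)$. The function $\phi(v)=\|P_-v\|-\|P_+v\|$ is even and $2$-Lipschitz. If two points of $B$ differ by $v$, then after one gradient step they differ by
$$v'=(I-\gamma H)v+\zeta,\qquad \|\zeta\|\le\gamma\rho\frac{2\epsilon}{\delta}\|v\|\le\frac{\gamma\delta}8\|v\| .$$
Consequently
$$\phi(v')\ge(1+\gamma\delta)\|P_-v\|-(1-\gamma\delta)\|P_+v\|-2\|\zeta\|\ge\phi(v).$$

Take $x_0,x_0'\in E_c$ reaching the tolerance at indices $n\le n'$. Apply this monotonicity first to the two trajectories, and then to $x'_l$ and the constant trajectory $c$:
$$\phi(x_0'-x_0)\le\phi(x_n'-x_n)\le\phi(x_n'-c)+\frac{4\eta}\delta\le\phi(x'_{n'}-c)+\frac{4\eta}\delta\le\frac{6\eta}\delta .$$
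For $y,y'$ within $2\eta/\delta$ of $E_c$, it follows that $\phi(y'-y)\le14\eta/\delta$. If $y'-y$ is parallel to $e$, then $\phi(y'-y)=\|y'-y\|$. □

*Proof of Lemma 5.6.* For a list $\mathbf c=(c_0,\dots,c_{t-1})$ of strict saddles in $\mathcal K$, define
$$\Psi_{\mathbf c}(z)=(1-\alpha)^tz+\alpha\sum_{j<t}(1-\alpha)^{t-1-j}c_j,$$
$$\mathcal B_{\mathbf c}=\{z:\operatorname{dist}(\Psi_{\mathbf c}(z),E_{c_{t-1}})\le2\eta/\delta\}.$$
Let $\mathcal B$ be the union of the sets $\mathcal B_{\mathbf c}$ over all lists of length $1\le t\le T$.

Unrolling Algorithm 1 shows that $z_t$ equals $\Psi_{\mathbf c}(z_0)$ with each $c_j$ replaced by $y_j$. The weights on the $c_j$ sum to less than one. Under the hypothesis of the lemma, we thus have $\|z_t-\Psi_{\mathbf c}(z_0)\|\le2\eta/\delta$. So $z_t\in E_{c_{t-1}}$ would imply $z_0\in\mathcal B$.

For a fixed list, take the direction $e$ of Lemma 5.5 at $c_{t-1}$, and condition on the component of $z_0$ orthogonal to $e$. This gives
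$$\Pr[z_0\in\mathcal B_{\mathbf c}]\le\frac{14\eta}{\sqrt{2\pi}\,\delta\nu(1-\alpha)^t}\le\frac{6\eta}{\delta\nu(1-\alpha)^t}.$$
There are at most $N^t$ lists of length $t$. Summing the geometric series, whose ratio is at least $2$, proves the bound. □

*Proof of Theorem 5.7.* With probability at least $1-2p$, we have $z_0\notin\mathcal B$ and $F(z_0)\le F^*+\Delta$. Fix such a $z_0$. Call round $t$ *complete* if $\|\nabla F(y_t)\|\le\eta$. By Lemma 5.4 the stopping rule terminates, so every round is complete. Until the final step count, we use only completeness.

*One round.* Suppose round $t$ is complete and
$$z_t\in\mathcal K,\qquad F(y_t)\le F^*+\Delta. \tag{6}$$
Lemma A.1(i) gives a stationary point $c_t$ with $\|c_t-y_t\|\le2\eta/\delta\le\epsilon/(8L)$. Also $\|z_{t+1}-y_t\|\le(1-\alpha)D\le\epsilon/(8L)$. Since $\eta\le\epsilon/16$, we obtain
$$\|z_{t+1}-c_t\|\le\frac{\epsilon}{4L},\qquad \max\{F(z_{t+1}),F(c_t)\}\le F(y_t)+\frac{\epsilon^2}{64L}\le F(y_t)+\frac q8. \tag{7}$$
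In particular, $z_{t+1},c_t\in\mathcal K$ and $\|\nabla F(z_{t+1})\|\le\epsilon/4$.

*Rounds after a saddle.* Condition (6) holds at $t=0$. Suppose it holds up to some $t\le T-2$, and that $c_0,\dots,c_t$ are strict saddles. Lemma 5.6 gives $z_{t+1}\notin E_{c_t}$, although $\|z_{t+1}-c_t\|\le2\epsilon/\delta$ by (7). The complete round $t+1$ must therefore contain a steep index. Lemma 5.3 and (7) give
$$F(y_{t+1})\le F(z_{t+1})-q\le F(y_t)-q/2,$$
so (6) holds at $t+1$. Since $(T-1)q/2>\Delta$, this cannot happen for every $t\le T-2$. Hence some $c=c_t$ with $t\le T-2$ is not a strict saddle. By Assumption 5.2, it is a local minimizer with $\nabla^2F(c)\succcurlyeq\delta I$.

*Rounds after a minimizer.* On the ball of radius $\epsilon/(4L)$ about $c$, the Hessian lies between $\frac\delta2I$ and $LI$. Gradient steps and convex combinations therefore preserve this ball. By (7), it contains $z_{t+1}$ and all later iterates, including $z_T$. On this ball, $F(c)\le F\le F(c)+q/4$, so the ball lies in $\mathcal K$.

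*Step count.* We have shown that each step back raises the loss by at most $q/4$. Thus
$$\sum_{t<T}\big(F(z_t)-F(y_t)\big)\le\Delta+Tq/4 .$$
All indices $l<\tau_t$ have gradient norm above $\eta$. Lemma 5.4 and $T\ge16R$ now give
$$\sum_{t<T}\tau_t\le3KT+4K(8R+T/4)\le6KT.\qquad\square$$

*Proof of Corollary 5.8.* Fix $z_0$ as above. The preceding proof shows that $z_t\in\mathcal K$ whenever all earlier rounds are complete. In that case, Lemma 5.4 leaves at most $3K+64KR\le5KT$ values of $\tau_t$ for which round $t$ is incomplete. The conditional probability of drawing one is at most $5KT/\bar\tau\le p/T$. So all $T$ rounds are complete except with probability $p$, and the preceding proof applies. □

## D. Short horizons

*Proof of Lemma 6.1.* The Hessian of (2) is tridiagonal. Its entries are bounded and Lipschitz in $\|\cdot\|_\infty$, uniformly in $d$. This gives Assumptions 3.1 and 5.1. Omitting terms whose index is out of range,
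$$\partial_iF(u)=W'(u_i)+\chi(u_{i-1}/2)V'(u_i)+\tfrac12\chi'(u_i/2)V(u_{i+1}). \tag{8}$$
For $u_i\in[1,2]$ the three terms are respectively at most $-1$, zero and nonpositive. By symmetry, $\|\nabla F(u)\|<1$ implies that no $|u_i|$ lies in $[1,2]$. Near such a point, $F$ is a sum of functions of single coordinates, each equal to $W$ or $W+V$.

Let $v^*\in(\frac12,1)$ satisfy $\chi(v^*)=\frac12$. The zeros of $W'$ are $0,\pm4v^*$, and those of $(W+V)'$ are $0,\pm v^*,\pm4v^*$. All these zeros are simple, and both derivatives equal $v$ for $|v|\ge4$. This gives Assumption 5.2 with absolute constants, and at most $5^d$ stationary points.

If also $|u_d|\le\frac12$, take the first $i$ with $|u_i|<1$. Then $i=1$ or $|u_{i-1}|>2$, so $\partial_i^2F(u)=W''(u_i)=-1$. □

*Proof of Theorem 6.2.* By (8), a gradient step from a point with $|u_i|\le\frac12$ multiplies $u_i$ by a factor in $[1-\gamma,1+\gamma]$. The factor is $1-\gamma$ if $i\ge2$ and $|u_{i-1}|\le\frac12$.

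Let $n_i$ be the number of gradient steps taken when an iterate first has $|u_i|>\frac12$. A step back is a convex combination, so it cannot cause this first crossing. Put $\theta_i=\gamma n_i$, $\theta_0=0$ and $k=\alpha/(1+s)$. If some $n_i$ is infinite, all later coordinates contract forever and $n_d=\infty$. We may therefore assume that all $n_i$ are finite.

For $i\ge2$, each of the first $n_{i-1}$ steps multiplies coordinate $i$ by $1-\gamma$. A round of horizon $s_t\le s$ finished in this period multiplies the slow coordinate by
$$1-\alpha+\alpha(1-\gamma)^{\tau_t}\le\exp\big(-\alpha(1-e^{-s_t})\big)\le e^{-ks_t}.$$
These rounds have total horizon at least $\theta_{i-1}-s$. After $n_{i-1}$ steps, the slow and fast values of $|u_i|$ are thus both at most $\frac14e^{-k(\theta_{i-1}-s)_+}$.

Until the crossing, the larger of these two values grows by at most a factor $e^\gamma$ per gradient step, and a step back does not increase it. Therefore
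$$\theta_i\ge\theta_{i-1}+\ln2+k\,(\theta_{i-1}-s)_+ ,$$
which also holds for $i=1$.

Let $i_0=\lceil(1+s)/\ln2\rceil\le3(1+s)$. Then $\theta_{i_0}-s\ge1$, and afterwards $\theta_i-s$ grows by a factor of at least $1+k\ge2^k$ per index. For $d\ge i_0$, this gives $\theta_d\ge2^{kd-3}$. For $d<i_0$, the same bound holds because $2^{kd-3}\le e/8<\ln2\le\theta_d$.

By Lemma 6.1, no iterate before step $n_d=\theta_d/\gamma$ satisfies both required conditions. □

*Proof of Corollary 6.3.* A Gaussian tail bound gives $\|z_0\|_\infty\le\frac14$ with probability at least $0.99$. On this cube $F=\mathcal O(d)$, and everywhere $F(u)\ge\frac12\|u\|^2-\mathcal O(d)$. We may therefore take $\Delta=\Theta(d)$, $D=\Theta(\sqrt d)$, $N=5^d$ and $p=0.01$.

These choices give $T=\mathcal O(d)$ and $K=\mathcal O(d^2)$. When $z_0$ lies in the cube and outside $\mathcal B$, the proof of Theorem 5.7 gives the first claim. On the same event, the second claim is Theorem 6.2 with $\alpha=1$, $\tau_t=1$ and $s=\gamma\le1$. □
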